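# From Local Clocks to a Global Clock: A Short Proof of the Finite-Time Bound for Average-Reward Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Nanda proved that asynchronous average-reward $Q$-learning, with stepsizes inversely proportional to visit counts, converges in the span seminorm at a mean-square rate of $\tilde{\mathcal O}(1/k)$. We give a short, self-contained proof of their theorem, covering all three stepsize regimes and the stated dependence on the problem parameters. The main observation is that multiplying each coordinate of the iterate by its empirical visit frequency produces an exact recursion with deterministic stepsizes. No random quantity then appears in a denominator, and a single second-moment estimate controls all the randomness. The proof uses neither a smoothed Lyapunov function nor a concentration inequality. It also gives an explicit burn-in time, removes a factor of the size of the state–action space from the bound, and lowers the stepsize threshold for the $\tilde{\mathcal O}(1/k)$ rate by a factor of four.

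## 1 Introduction

The average-reward criterion is the natural objective for reinforcement learning (RL) in systems that run indefinitely [11], and $Q$-learning [14] is a basic model-free method for optimizing it. Along a single trajectory, different state–action pairs are updated at different rates. The classical remedy is to give each pair a local clock, so that its stepsize depends on its own visit count [1, 3].

Chen and Nanda [7] showed that replacing local clocks by a common stepsize leads, in general, to the wrong limit. They also established the first last-iterate convergence rate for the algorithm with local clocks. The difficulty is that each stepsize is the reciprocal of a random count, which is correlated with both the iterate and the current sample. This paper removes that difficulty by a change of variables.

### 1.1 Main Contributions

**A Short Proof.** We prove the main theorem of [7] in full (cf. Theorem 1). Consider the pair visited at time $k$. If this is its $n$-th visit, the update reads $Q_{k+1}=Q_k+\alpha\delta_k/(n+h)$, where $\delta_k$ is the temporal difference. Clearing the denominator gives
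$$(n+h)\,Q_{k+1}=(n-1+h)\,Q_k+(Q_k+\alpha\delta_k).$$
The count-weighted iterate is therefore a plain running sum, and dividing it by $k+h$ yields a stochastic approximation (SA) scheme with deterministic stepsizes. Two errors remain: the gap between the weighted and original iterates, and the sampling noise. The same lemma bounds both.

**What the Proof Avoids.** The argument in [7] builds a time-inhomogeneous Markov chain, smooths the span seminorm with a generalized Moreau envelope, and splits the drift into four terms. Three of these terms each require an estimate for a visit count in a denominator, obtained from a concentration inequality for Markov chains. None of these steps is needed here. Beyond the Bellman equation and the geometric mixing of finite chains, both of which enter the statement of the theorem, we use no outside result.

**A Sharper Bound.** The proof gives more than the original statement (cf. Theorem 2). With $\beta$ denoting the contraction factor, the rate $\tilde{\mathcal O}(1/k)$ holds whenever $\alpha(1-\beta)>1/2$, whereas [7] requires $\alpha(1-\beta)\ge 2$. The constant is smaller, and the burn-in time is explicit and polynomial.

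### 1.2 Related Literature

**Average-Reward Q-Learning.** Asymptotic convergence with local clocks goes back to [1, 3]. The closest work is [7], from which we take the setting, the empirical frequency matrix, and the idea of a logarithmic almost-sure bound on the iterates. We reprove that bound in Lemma 3. Subsequent work weakens the contraction assumption by modifying the algorithm. Lazy $Q$-learning is analyzed in [8], through a Lyapunov construction in the asynchronous case, and a nested-loop method with sharper sample complexity is given in [9]. Our subject is the original algorithm.

**Stochastic Approximation.** Two of our steps are borrowed. The first is to subtract an averaged noise sequence from the iterate, as in [13, 4]. Chandak [5] used this device to avoid the Moreau envelope of [6] for contractive SA with deterministic stepsizes and martingale difference noise, and Lemma 2 is an analogue of his drift inequality. The second is to delay the iterate by a mixing time, as in [2, 12]. Passing from a running mean to a running sum is of course classical when $\alpha=1$, and related algebra appears in the matrix-gain view of $Q$-learning [10]. What appears to be new is its use, for every $\alpha$, to eliminate local clocks from a finite-time analysis.

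## 2 Average-Reward RL and the Span Seminorm

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, transition probabilities $p(s'\mid s,a)$, and rewards $\mathcal R(s,a)\in[-1,1]$. Let $d=|\mathcal S||\mathcal A|$. We write $e\in\mathbb R^d$ for the all-ones vector and $e_{s,a}$ for the coordinate vectors. The Bellman operator is
$$[\mathcal H(Q)](s,a)=\mathcal R(s,a)+\sum_{s'}p(s'\mid s,a)\max_{a'}Q(s',a').$$
The optimal $Q$-function $Q^*$ and the optimal average reward $r^*$ satisfy
$$\mathcal H(Q^*)=Q^*+r^*e.\tag{1}$$

Errors are measured in the span seminorm $\mathrm{sp}(x)=(\max_ix_i-\min_ix_i)/2$. It vanishes on multiples of $e$ and satisfies $\mathrm{sp}(x)\le\|x\|_\infty$. Equality holds when $x$ is *centered*, meaning that $\max_ix_i+\min_ix_i=0$. The span is identically zero when $d=1$, so we take $d\ge2$.

**Assumption 1.** For some $\beta\in(0,1)$ and all $Q,Q'\in\mathbb R^d$, we have $\mathrm{sp}(\mathcal H(Q)-\mathcal H(Q'))\le\beta\,\mathrm{sp}(Q-Q')$.

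## 3 Set Convergence of Q-Learning

### 3.1 Algorithm

Fix $Q_1\in\mathbb R^d$, $S_1\in\mathcal S$, a behavior policy $\pi$, and parameters $\alpha,h>0$. As in [7], $h$ is large enough that no stepsize in use exceeds one, that is, $\alpha\le1+h$.

At time $k\ge1$, draw $A_k\sim\pi(\cdot\mid S_k)$ and $S_{k+1}\sim p(\cdot\mid S_k,A_k)$. Let $N_k(s,a)$ be the number of indices $1\le j\le k$ with $(S_j,A_j)=(s,a)$. The update is
$$Q_{k+1}=Q_k+\frac{\alpha\,\delta_k}{N_k(S_k,A_k)+h}\,e_{S_k,A_k},\tag{2}$$
where $\delta_k=\mathcal R(S_k,A_k)+\max_{a'}Q_k(S_{k+1},a')-Q_k(S_k,A_k)$.

### 3.2 Finite-Time Analysis

**Assumption 2.** Every $\pi(a\mid s)$ is positive, and the transition matrix $P_\pi$ of $\{S_k\}$ is irreducible and aperiodic.

Let $\mu$ be the stationary distribution of $P_\pi$, and let $D_{\min}=\min_{s,a}\mu(s)\pi(a\mid s)>0$. Fix $C>1$ and $\rho\in(0,1)$ such that $\|P_\pi^n(s,\cdot)-\mu\|_{\rm TV}\le C\rho^n$ for all $s$ and all $n\ge0$. We abbreviate
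$$t_k=k+h,\qquad \gamma=\alpha(1-\beta),\qquad \theta=\max(1,\alpha),$$
so that $\gamma<\alpha\le\theta\le t_k$ for $k\ge 1$. Following [7], define the nondecreasing sequences
$$\tau_k=\min\{n\in\mathbb N:C\rho^{n-1}\le\alpha/t_k\},\qquad b_k=\mathrm{sp}(Q_1)+\alpha d\log\frac{\lceil(k-1)/d\rceil+h}{h},\qquad m_k=b_k+\mathrm{sp}(Q^*).$$
Finally, put $\sigma_k=\sqrt{\theta\tau_k/t_k}$, and let $K$ be any positive integer such that
$$(1+h+b_k)\,\sigma_k\le1\quad\text{for all }k\ge K.\tag{3}$$
Every sufficiently large $K$ qualifies, because $\tau_k$ and $b_k$ are $\mathcal O(\log k)$. The inequality fails at $k=1$, so $K\ge2$.

The following is Theorem 1 of [7], with the burn-in time and the absolute constants made explicit.

**Theorem 1.** *Under Assumptions 1 and 2, the iterates (2) satisfy $\mathrm{sp}(Q_k-Q^*)\le m_k$ almost surely for all $k\ge 1$. If $K$ satisfies (3) and $t_K\ge\gamma^{-6}$, then for all $k\ge K+1$,*
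$$\mathbb E[\mathrm{sp}(Q_k-Q^*)^2]\le B_k:=3m_K^2\Big(\frac{t_K}{t_k}\Big)^{\gamma/2}+\tau_k(m_k+1)^2\times\begin{cases}C_1\,t_k^{-\gamma/2},&\gamma<2,\\ C_2\,t_k^{-1}\log t_k,&\gamma=2,\\ C_1\,t_k^{-1},&\gamma>2,\end{cases}$$
*where, with $c_1=c_2=43200$,*
$$C_1=\frac{c_1\alpha^2d\log d}{(1-\rho)(1-\beta)D_{\min}^2\min(1,\alpha)\,|2-\gamma|},\qquad C_2=\frac{c_2\,d\log d}{(1-\rho)(1-\beta)^3D_{\min}^2}.$$

All three regimes follow from one stronger inequality.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $K$ satisfy (3). For every $q\in(0,1/2]$ with $q<\gamma$ and every $k\ge K$,*
$$\sqrt{\mathbb E[\mathrm{sp}(Q_k-Q^*)^2]}\le m_K\Big(\frac{t_K}{t_k}\Big)^{\gamma}+\frac{90\,\theta\,(1+b_k)}{(\gamma-q)D_{\min}}\sqrt{\frac{\theta\tau_k}{t_K}}\,\Big(\frac{t_K}{t_k}\Big)^{q}.$$

Both theorems are proved in Section 5. When $\gamma>1/2$, the choice $q=1/2$ gives a mean-square error of $\tilde{\mathcal O}(1/k)$. The factor $d\log d/(1-\rho)$ in $C_1$ and $C_2$ does not appear in Theorem 2. The resulting sample complexity, derived in Appendix A.1, is smaller than that of [7] by a factor of $d$.

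**Corollary 1.** *Take $Q_1=0$ and $\alpha=h=1/(1-\beta)$. For $\epsilon\in(0,1]$, we have $\mathbb E[\mathrm{sp}(Q_k-Q^*)]\le\epsilon$ after*
$$\tilde{\mathcal O}\big(d^2D_{\min}^{-2}(1-\rho)^{-1}(1-\beta)^{-5}\epsilon^{-2}\big)$$
*iterations, burn-in included.*

## 4 Pointwise Convergence of Centered Q-Learning

The second algorithm of [7] centers the iterate after each update by subtracting a multiple of $e$. Denote its iterates by $Q_k^{\rm c}$, and let $\tilde Q^*$ be the centered translate of $Q^*$. The pointwise guarantee of [7] follows directly from Theorem 1, as shown in Appendix A.2.

**Corollary 2.** *In the setting of Theorem 1, $\|Q_k^{\rm c}-\tilde Q^*\|_\infty\le m_k$ almost surely for all $k\ge2$, and also for $k=1$ if $Q_1$ is centered. Moreover, $\mathbb E[\|Q_k^{\rm c}-\tilde Q^*\|_\infty^2]\le4B_k$ for all $k\ge K+1$.*

## 5 Proof of Theorem 1 and Theorem 2

Adding a multiple of $e$ to $Q_1$ leaves every $\delta_k$ unchanged and shifts all iterates by that same vector. We may therefore assume that $Q_1$ is centered, so that $\|Q_1\|_\infty=\mathrm{sp}(Q_1)$.

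Let $Y_k=(S_k,A_k,S_{k+1})$, which takes values in $\mathcal Y=\mathcal S\times\mathcal A\times\mathcal S$ and has stationary law $\nu(s,a,s')=\mu(s)\pi(a\mid s)p(s'\mid s,a)$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $S_1,A_1,\dots,A_{k-1},S_k$. Then $Q_k$ is $\mathcal F_k$-measurable and $Y_k$ is $\mathcal F_{k+1}$-measurable. For a function $f:\mathcal Y\to\mathbb R^d$ and a random vector $X$, write
$$\nu(f)=\sum_y\nu(y)f(y),\qquad |f|=\max_y\|f(y)\|_2,\qquad \|X\|_{L^2}=\big(\mathbb E\|X\|_\infty^2\big)^{1/2}.$$

### 5.1 A Reformulation with Deterministic Stepsizes

Let $D$ and $D_k$ be the diagonal matrices with entries $\mu(s)\pi(a\mid s)$ and $(N_k(s,a)+h)/t_k$, respectively, where $N_0=0$. Define the reweighted iterate and the reweighting error by
$$\hat Q_k=D^{-1}D_{k-1}Q_k,\qquad U_k=Q_k-\hat Q_k.$$
For $y=(s,a,s')$, let
$$G(Q,y)=\Big[(1-\alpha)Q(s,a)+\alpha\mathcal R(s,a)+\alpha\max_{a'}Q(s',a')\Big]e_{s,a}.$$
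Its stationary mean is $\bar G(Q):=\nu(G(Q,\cdot))=D[(1-\alpha)Q+\alpha\mathcal H(Q)]$. Define the noise $\xi_k=D^{-1}[G(Q_k,Y_k)-\bar G(Q_k)]$.

**Lemma 1.** *For all $k\ge1$,*
$$\hat Q_{k+1}=\hat Q_k+\frac1{t_k}\Big[\alpha\big(\mathcal H(Q_k)-Q_k\big)+U_k+\xi_k\Big].$$

*Proof.* At $x=(S_k,A_k)$ we have $N_k(x)=N_{k-1}(x)+1$, so (2) gives
$$(N_k(x)+h)Q_{k+1}(x)=(N_{k-1}(x)+h)Q_k(x)+Q_k(x)+\alpha\delta_k.$$
At every other pair, neither the count nor the iterate changes. Hence
$$t_kD_kQ_{k+1}=t_{k-1}D_{k-1}Q_k+G(Q_k,Y_k).$$
Multiplying by $D^{-1}$ gives $t_k\hat Q_{k+1}=(t_k-1)\hat Q_k+(1-\alpha)Q_k+\alpha\mathcal H(Q_k)+\xi_k$, which is the claim. ∎

### 5.2 A Pathwise Drift Inequality

We average the noise and subtract the result. Let $W_1=0$ and
$$W_{k+1}=\Big(1-\frac\theta{t_k}\Big)W_k+\frac{\xi_k}{t_k},\qquad Z_k=\hat Q_k-W_k.$$
By construction,
$$Q_k=Z_k+U_k+W_k.\tag{4}$$

**Lemma 2.** *For all $k\ge1$,*
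$$\mathrm{sp}(Z_{k+1}-Q^*)\le\Big(1-\frac\gamma{t_k}\Big)\mathrm{sp}(Z_k-Q^*)+\frac\theta{t_k}\big(2\|U_k\|_\infty+\|W_k\|_\infty\big).$$

*Proof.* Lemma 1 gives $t_k(Z_{k+1}-Z_k)=\alpha(\mathcal H(Q_k)-Q_k)+U_k+\theta W_k$. Using (4) and (1), we rewrite this as
$$Z_{k+1}-Q^*=\Big(1-\frac\alpha{t_k}\Big)(Z_k-Q^*)+\frac\alpha{t_k}\big(\mathcal H(Q_k)-\mathcal H(Q^*)+r^*e\big)+\frac{(1-\alpha)U_k+(\theta-\alpha)W_k}{t_k}.$$
By Assumption 1 and (4),
$$\mathrm{sp}\big(\mathcal H(Q_k)-\mathcal H(Q^*)+r^*e\big)\le\beta\big(\mathrm{sp}(Z_k-Q^*)+\|U_k\|_\infty+\|W_k\|_\infty\big).$$
The claim follows from the triangle inequality, since $\alpha\le t_k$, $\alpha\beta+|1-\alpha|\le2\theta$, and $\alpha\beta+(\theta-\alpha)\le\theta$. ∎

### 5.3 Bounding the Two Error Terms

We first show that the iterates have small size and small total variation on every sample path. The first inequality below is essentially the almost-sure bound of [7], with concavity of the logarithm replacing their combinatorial argument.

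**Lemma 3.** *For all $k\ge1$, we have $\|Q_k\|_\infty\le b_k$ and $\sum_{j<k}\|Q_{j+1}-Q_j\|_\infty\le2b_k(1+b_k)$.*

*Proof.* Let $\hat\alpha_j=\alpha/(N_j(S_j,A_j)+h)\in(0,1]$. Grouping the indices by the pair visited and applying Jensen's inequality,
$$\sum_{j<k}\hat\alpha_j=\sum_{s,a}\sum_{n=1}^{N_{k-1}(s,a)}\frac\alpha{n+h}\le\alpha\sum_{s,a}\log\Big(1+\frac{N_{k-1}(s,a)}h\Big)\le\alpha d\log\Big(1+\frac{k-1}{dh}\Big)\le b_k-\|Q_1\|_\infty.$$
Step $j$ replaces one entry by a convex combination of itself and a number of magnitude at most $1+\|Q_j\|_\infty$, with weight $\hat\alpha_j$ on the latter. Thus $\|Q_{j+1}\|_\infty\le\|Q_j\|_\infty+\hat\alpha_j$, and summing gives the first claim. The second follows by summing $\|Q_{j+1}-Q_j\|_\infty=\hat\alpha_j|\delta_j|\le\hat\alpha_j(1+2b_k)$ over $j<k$. ∎

In particular, $\mathrm{sp}(Q_k-Q^*)\le m_k$, which is the almost-sure part of Theorem 1. The next lemma is the only probabilistic estimate in the proof.

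**Lemma 4.** *Fix $k\ge K$. Let $f_1,\dots,f_{k-1}:\mathcal Y\to\mathbb R^d$ be random functions such that $f_j$ is $\mathcal F_j$-measurable, $|f_j|\le1$, and $\sum_{j=2}^{k-1}|f_j-f_{j-1}|\le2b_k$. Let $\lambda_1,\dots,\lambda_{k-1}\in[0,2\theta/t_k]$ be deterministic weights with sum at most one. Then*
$$\Big\|\sum_{j=1}^{k-1}\lambda_j\big(f_j(Y_j)-\nu(f_j)\big)\Big\|_{L^2}\le12\sigma_k.$$

*Proof.* Put $\phi_j=f_j-\nu(f_j)$ for $1\le j<k$, and $\phi_j=0$ for $j\le0$. Then $\nu(\phi_j)=0$, $|\phi_j|\le2$, and $\sum_{j<k}|\phi_j-\phi_{j-1}|\le2+4b_k$.

Let $\ell=\tau_k-1$ and $\eta_j=\phi_{j-\ell}(Y_j)$. Each increment $\phi_i-\phi_{i-1}$ occurs in at most $\ell$ of the differences $\phi_j-\phi_{j-\ell}$. Hence, by (3),
$$\Big\|\sum_j\lambda_j\big(\phi_j(Y_j)-\eta_j\big)\Big\|_2\le\frac{2\theta}{t_k}\,\ell\,(2+4b_k)\le8(1+b_k)\sigma_k^2\le8\sigma_k.\tag{5}$$

Suppose that $j\ge i+\tau_k$. Then $\eta_i$ and $\phi_{j-\ell}$ are both $\mathcal F_{j-\ell}$-measurable. Given $\mathcal F_{j-\ell}$, the law of $S_j$ is within $C\rho^\ell\le\theta/t_k$ of $\mu$ in total variation, so the law of $Y_j$ is equally close to $\nu$. It follows that $\|\mathbb E[\eta_j\mid\mathcal F_{j-\ell}]\|_2\le4\theta/t_k$, and therefore $\mathbb E\langle\eta_i,\eta_j\rangle\le8\theta/t_k$.

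For each $i$, at most $2\tau_k-1$ indices $j$ satisfy $|j-i|<\tau_k$, and for these we use $\langle\eta_i,\eta_j\rangle\le4$. Expanding the square,
$$\mathbb E\Big\|\sum_j\lambda_j\eta_j\Big\|_2^2\le4(2\tau_k-1)\frac{2\theta}{t_k}+\frac{8\theta}{t_k}=16\sigma_k^2.\tag{6}$$
Since $\|\cdot\|_\infty\le\|\cdot\|_2$, the lemma follows from (5), (6), and Minkowski's inequality. ∎

We apply Lemma 4 once to each error term. Let $\varepsilon_k=(1+b_k)\sigma_k/D_{\min}$.

**Proposition 1.** *For all $k\ge K$, we have $\|U_k\|_{L^2}\le14\varepsilon_k$ and $\|W_k\|_{L^2}\le24\varepsilon_k$.*

*Proof.* Since $k\ge2$, we have $1/t_{k-1}\le2/t_k$.

*The reweighting error.* By Lemma 3, $U_k=D^{-1}(D-D_{k-1})Q_k$ satisfies $\|U_k\|_\infty\le b_k\|(D_{k-1}-D)e\|_\infty/D_{\min}$. Moreover,
$$(D_{k-1}-D)e=\frac1{t_{k-1}}\sum_{j=1}^{k-1}\big(e_{S_j,A_j}-De\big)+\frac h{t_{k-1}}(e-De).$$
Lemma 4, with $f_j(s,a,s')=e_{s,a}$ and $\lambda_j=1/t_{k-1}$, bounds the $L^2$ norm of the first term by $12\sigma_k$. By (3), the entries of the second term have magnitude at most $2h/t_k\le2h\sigma_k^2\le2\sigma_k$. Hence $\|U_k\|_{L^2}\le14\varepsilon_k$.

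*The averaged noise.* Unrolling the recursion for $W_k$ gives
$$W_k=2(1+b_k)D^{-1}\sum_{j=1}^{k-1}\lambda_j\big(f_j(Y_j)-\nu(f_j)\big),\qquad f_j=\frac{G(Q_j,\cdot)}{2\theta(1+b_k)},\qquad\lambda_j=\frac\theta{t_j}\prod_{i=j+1}^{k-1}\Big(1-\frac\theta{t_i}\Big).$$
The weights sum to $1-\prod_{i=1}^{k-1}(1-\theta/t_i)\le1$. Since $0\le1-\theta/t_i\le t_{i-1}/t_i$, they also satisfy $0\le\lambda_j\le\theta/t_{k-1}\le2\theta/t_k$. Because $|1-\alpha|+\alpha\le2\theta$, we have
$$|G(Q,\cdot)|\le2\theta(1+\|Q\|_\infty),\qquad|G(Q,\cdot)-G(Q',\cdot)|\le2\theta\|Q-Q'\|_\infty.$$
Lemma 3 then shows that $|f_j|\le1$ and $\sum_{j=2}^{k-1}|f_j-f_{j-1}|\le2b_k$. Lemma 4 applies and gives $\|W_k\|_{L^2}\le24\varepsilon_k$. ∎

### 5.4 Solving the Recursion

**Proof of Theorem 2.** Fix $k\ge K$, and define
$$z_j=\sqrt{\mathbb E[\mathrm{sp}(Z_j-Q^*)^2]},\qquad\Lambda=\frac{1+b_k}{D_{\min}}\sqrt{\frac{\theta\tau_k}{t_K}},\qquad \kappa=\frac{\theta}{\gamma-q}\ge1.$$
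For $K\le j\le k$, we have $\varepsilon_j\le\Lambda(t_K/t_j)^{1/2}\le\Lambda(t_K/t_j)^q$. Lemma 2, Proposition 1, and Minkowski's inequality give
$$z_{j+1}\le\Big(1-\frac\gamma{t_j}\Big)z_j+\frac{52\,\theta\Lambda}{t_j}\Big(\frac{t_K}{t_j}\Big)^q.\tag{7}$$
We claim that, for $K\le j\le k$,
$$z_j\le m_K\Big(\frac{t_K}{t_j}\Big)^\gamma+52\,\kappa\Lambda\Big(\frac{t_K}{t_j}\Big)^q.\tag{8}$$
For $j=K$, Equation (4), Lemma 3, and Proposition 1 give $z_K\le m_K+38\Lambda$, which suffices. If (8) holds for some $j<k$, then (7) and $\theta=\kappa(\gamma-q)$ yield
$$z_{j+1}\le m_K\Big(1-\frac\gamma{t_j}\Big)\Big(\frac{t_K}{t_j}\Big)^\gamma+52\,\kappa\Lambda\Big(1-\frac q{t_j}\Big)\Big(\frac{t_K}{t_j}\Big)^q.$$
For every $c>0$, Bernoulli's inequality gives $1-c/t_j\le(1+1/t_j)^{-c}=(t_j/t_{j+1})^c$. This proves (8) for $j+1$.

Finally, (4) and Proposition 1 give
$$\sqrt{\mathbb E[\mathrm{sp}(Q_k-Q^*)^2]}\le z_k+38\varepsilon_k\le m_K\Big(\frac{t_K}{t_k}\Big)^\gamma+90\,\kappa\Lambda\Big(\frac{t_K}{t_k}\Big)^q.\qquad∎$$

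**Proof of Theorem 1.** The almost-sure bound was obtained after Lemma 3, so it remains to compare constants. Apply Theorem 2 with $q=\min(1/2,\gamma/4)$, for which $\gamma-q\ge3\gamma/4$. Squaring, and using $(x+y)^2\le3x^2+\frac32y^2$, $t_K\le t_k$, and $b_k\le m_k$, we obtain
$$\mathbb E[\mathrm{sp}(Q_k-Q^*)^2]\le3m_K^2\Big(\frac{t_K}{t_k}\Big)^{\gamma/2}+\frac{21600\,\Gamma}{D_{\min}^2}\cdot\frac{\tau_k(m_k+1)^2}{t_k^{\min(1,\gamma/2)}},\qquad\Gamma:=\frac{\theta^3}{\gamma^2}\,t_K^{2q-1}.$$

- If $\gamma\ge1$ and $\gamma\ne2$, then $\theta=\alpha>1$ and $|2-\gamma|\le\gamma$. Hence $\Gamma\le\alpha^3/\gamma^2\le\alpha^2/[(1-\beta)|2-\gamma|]$.
- If $\gamma=2$, then $\Gamma=\alpha^3/4=2/(1-\beta)^3$. Also $\log t_k\ge1$, because $k\ge K+1\ge3$.
- If $\gamma<1$, then $t_K^{2q-1}\le t_K^{-1/2}\le\gamma^3$ and $\theta\gamma\le\alpha$. Hence
$$\Gamma\le\theta^3\gamma\le\frac{\alpha^2\theta}\gamma=\frac{\alpha^2}{(1-\beta)\min(1,\alpha)}\le\frac{2\alpha^2}{(1-\beta)\min(1,\alpha)|2-\gamma|}.$$

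Since $d\log d/(1-\rho)\ge1$, the bound is at most $B_k$ in every case. ∎

## 6 Conclusion

After a diagonal reweighting, $Q$-learning with local clocks is an SA scheme with deterministic stepsizes. The finite-time theorem of Chen and Nanda then follows from a pathwise drift inequality and one second-moment estimate. We mention two directions for further work.

1. The bound still contains $b_k$, which is proportional to $\alpha d$. Replacing it by a quantity of order $\mathrm{sp}(Q^*)$ would improve Corollary 1.
2. Lemma 1 does not use Assumption 1. It may therefore help in analyzing local clocks when the Bellman operator is only nonexpansive.

## References

[1] J. Abounadi, D. Bertsekas, and V. S. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 40(3):681–698, 2001.

[2] J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *Conference on Learning Theory*, 2018.

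[3] V. S. Borkar. Asynchronous stochastic approximations. *SIAM Journal on Control and Optimization*, 36(3):840–851, 1998.

[4] M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM Journal on Control and Optimization*, 62(1):191–219, 2024.

[5] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

[6] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *Advances in Neural Information Processing Systems*, 2020.

[7] Z. Chen and P. Nanda. From set convergence to pointwise convergence: Finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743, 2025. See also Z. Chen, Non-asymptotic guarantees for average-reward Q-learning with adaptive stepsizes, *Advances in Neural Information Processing Systems*, 2025.

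[8] Zijun Chen, Zaiwei Chen, N. Si, and S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301, 2026.

[9] Zijun Chen, S. Wang, Zaiwei Chen, and N. Si. Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning. arXiv:2612.46828, 2026.

[10] A. M. Devraj and S. Meyn. Zap Q-learning. *Advances in Neural Information Processing Systems*, 2017.

[11] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.

[12] R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *Conference on Learning Theory*, 2019.

[13] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3):185–202, 1994.

[14] C. J. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

## Appendix A: Proofs of the Corollaries in Sections 3 and 4

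### A.1 Proof of Corollary 1

Here $\gamma=1$ and $\theta=\alpha=h$. By (1) and Assumption 1,
$$\mathrm{sp}(Q^*)=\mathrm{sp}(\mathcal H(Q^*))\le\beta\,\mathrm{sp}(Q^*)+\mathrm{sp}(\mathcal H(0))\le\beta\,\mathrm{sp}(Q^*)+1,$$
so $\mathrm{sp}(Q^*)\le\alpha$. Thus $m_k=\tilde{\mathcal O}(\alpha d)$ and $\tau_k=\tilde{\mathcal O}(1/(1-\rho))$, and (3) holds for some $K=\tilde{\mathcal O}(\alpha^3d^2/(1-\rho))$. For $k\ge K$, Jensen's inequality and Theorem 2 with $q=1/2$ give
$$\mathbb E[\mathrm{sp}(Q_k-Q^*)]\le\tilde{\mathcal O}\left(\frac{\alpha^4d^3}{(1-\rho)k}+\sqrt{\frac{\alpha^5d^2}{(1-\rho)D_{\min}^2k}}\right).$$
The stated number of iterations makes the second term at most $\epsilon/2$. Since $d\le1/D_{\min}$ and $\epsilon\le1\le\alpha$, it also exceeds $K$ and makes the first term at most $\epsilon/2$. ∎

### A.2 Proof of Corollary 2

Shifts by multiples of $e$ commute with the update (2). Hence, along a common trajectory, $Q_k^{\rm c}$ is the centered translate of $Q_k$ for $k\ge2$, and also for $k=1$ if $Q_1$ is centered. For these $k$, Lemma 3 gives
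$$\|Q_k^{\rm c}-\tilde Q^*\|_\infty\le\|Q_k^{\rm c}\|_\infty+\|\tilde Q^*\|_\infty=\mathrm{sp}(Q_k)+\mathrm{sp}(Q^*)\le m_k.$$

If $x$ and $y$ are both centered, neither can be strictly larger than the other in every coordinate. Therefore $\min_i(x_i-y_i)\le0\le\max_i(x_i-y_i)$, which implies $\|x-y\|_\infty\le2\,\mathrm{sp}(x-y)$. It follows that $\|Q_k^{\rm c}-\tilde Q^*\|_\infty^2\le4\,\mathrm{sp}(Q_k-Q^*)^2$, and Theorem 1 completes the proof. ∎
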